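# A SHORT PROOF OF THE RATSABY–VENKATESH THEOREM ON LEARNING FROM LABELED AND UNLABELED EXAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Ratsaby and Venkatesh on learning two $N$-variate Gaussian classes from $m$ labeled and $n$ unlabeled examples. Their algorithm fits a separating hyperplane by maximum likelihood and labels its two sides by majority vote. The proof rests on two observations. First, the likelihood of a Gaussian mixture has no narrow peaks, whatever the sample, so one application of Markov's inequality controls its global maximum. Second, the excess error of the fitted hyperplane can be bounded directly by the $L^1$ error of the fitted density, without showing that the means are well estimated. No uniform strong law, covering, truncation, or identifiability theorem is needed. The argument also lowers the unlabeled sample size in the theorem by a factor of order $N^2/(\epsilon\delta)$.

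## 1 INTRODUCTION

Two equiprobable pattern classes, "1" and "2," generate feature vectors in $\mathbb R^N$ with densities $\varphi(x-\theta_{01})$ and $\varphi(x-\theta_{02})$, where $\varphi$ is the standard Gaussian density. The learner knows only that $\theta_0=[\theta_{01},\theta_{02}]$ belongs to a compact set $\Theta\subset\mathbb R^{2N}$. A *labeled* example is a feature vector together with its class. An *unlabeled* example is the feature vector alone, and has density $f_0=f_{\theta_0}$, where

$$f_\theta(x)=\tfrac12\varphi(x-\theta_1)+\tfrac12\varphi(x-\theta_2),\qquad \theta=[\theta_1,\theta_2]\in\mathbb R^{2N}.$$

Write $s=\frac12|\theta_{01}-\theta_{02}|$, and let $\Phi$ be the standard normal distribution function. The Bayes decision border is the perpendicular bisector of the two means, and its error probability is $P_{\rm Bayes}=\Phi(-s)$.

Castelli and Cover [1] showed that, given infinitely many unlabeled examples from an identifiable mixture, the error approaches $P_{\rm Bayes}$ exponentially fast in the number of labeled examples. Ratsaby and Venkatesh [2, Theorem 2] gave a finite-sample version for the Gaussian problem. It asserts that, for sufficiently small $\epsilon$ and arbitrary $\delta$, their Algorithm M achieves $P_{\rm error}\le P_{\rm Bayes}(1+c_3\epsilon)$ with confidence exceeding $1-\delta$ from

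$$m=c_1\log\delta^{-1},\qquad n=\frac{c_2N^2}{\epsilon^3\delta}\left(N\log\epsilon^{-1}+\log\delta^{-1}\right)\tag{1}$$

labeled and unlabeled examples. The constants do not depend on $\epsilon$, $\delta$, $N$, or $\theta_0\in\Theta$. The proof sketched in [2] uses identifiability, a third-order expansion of the expected log-likelihood, a uniform strong law with covering numbers and truncation, and a separate argument for parameters far from $\theta_0$.

The shortest route we know through the later literature has three steps before the vote. One bounds the density error of the maximum likelihood estimate by bracketing entropy (Wong and Shen [3]). One then converts density error into parameter error by an inverse inequality for mixtures (Doss et al. [4], Nguyen et al. [5], and, for two components, Davies et al. [6]). Finally one converts parameter error into classification error. The closest such work is that of Ge et al. [7], who use bracketing and an inverse inequality to analyze maximum likelihood followed by a supervised stage, with Gaussian mixtures as one application.

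We keep the plan of bounding the density error first. We replace the entropy argument by a pointwise Cauchy–Schwarz inequality, and we replace both conversions by testing the fitted density against one half-space and one complex exponential. Beyond elementary calculus and probability, the only result used is Hoeffding's inequality [8].

Several ingredients have precedents. Integrating the square root of the likelihood ratio over the parameter is a device from Bayesian consistency (Walker and Hjort [9], Zhang [10]). Spokoiny [11] bounds the maximum of a likelihood process through an integral over the parameter, using moment conditions on the gradient and a local entropy term. Inequality (5) below, which makes those unnecessary here, is a form of the classical fact that sums of log-convex functions are log-convex. Its use is akin to the mean-zero perturbations in the theory of penalized likelihood (cf. Chatterjee and Barron [12]). Characteristic functions are used in [6] to bound total variation from below. The analysis of the vote is standard (cf. [2] and Dan et al. [13]).

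## 2 MIXED SAMPLE

Let $x_1,\dots,x_n$ be the unlabeled examples and $(\xi_1,y_1),\dots,(\xi_m,y_m)$ the labeled examples, all independent.

**Algorithm M** (from [2]). (1) Choose $\hat\theta\in\Theta$ maximizing $\prod_j f_\theta(x_j)$, and divide $\mathbb R^N$ by the perpendicular bisector of $\hat\theta_1$ and $\hat\theta_2$. (2) Give each half-space the label carried by the majority of the labeled examples in it.

Two cases are left unspecified in [2]. If $\hat\theta_1=\hat\theta_2$, we allow any hyperplane through that point. Tied votes, including empty ones, are settled by independent fair coins. The tie rule matters in the theorem only when $\delta>7/8$.

**Theorem 1** *Let $\Theta\subset\mathbb R^{2N}$ be compact with diameter $\Delta$, and let $\theta_0\in\Theta$ satisfy $0<a\le s\le b$. Put*

$$\gamma=\tfrac12\left(\tfrac12-\Phi(-a)\right),\qquad \kappa=\frac{\Phi(-b)}{6(1+1/a)}.$$

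*Let $0<\epsilon\le\min\{\gamma,\ \kappa/(1+\Delta)\}$ and $0<\delta<1$. If*

$$m\ge\frac{24}{\gamma^2}\log\delta^{-1},\qquad n\ge\frac{20}{\kappa^2\epsilon^2}\left(N\log\epsilon^{-1}+\log\delta^{-1}\right),\tag{2}$$

*then, with probability greater than $1-\delta$, the rule produced by Algorithm M satisfies*

$$P_{\rm error}\le P_{\rm Bayes}(1+\epsilon).$$

To recover the theorem of [2], take for $a$ and $b$ the infimum and supremum of the nonzero values of $\frac12|\theta_1-\theta_2|$ on $\Theta$. (When $s=0$ every rule has error $\frac12=P_{\rm Bayes}$, and there is nothing to prove.) If also $\epsilon\le\kappa^2/20$, then

$$\frac{20}{\kappa^2\epsilon^2}\le\frac1{\epsilon^3}\le\frac{N^2}{\epsilon^3\delta}.$$

So the sample sizes (1) suffice with $c_1=24/\gamma^2$ and $c_2=c_3=1$. The threshold on $\epsilon$ depends only on $a$, $b$, and $\Delta$.

The condition $a>0$ holds by compactness whenever the two means are distinct throughout $\Theta$. It is tacit in [2] and costs no generality: Section 4 shows that the assertion of [2] is false without it.

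## 3 PROOF

We measure the quality of a parameter by

$$D(\theta)=\int|f_\theta(x)-f_0(x)|\,dx.$$

Since $\Phi'\le\frac12$, for $h\in\mathbb R^N$ we have

$$\int|\varphi(x-h)-\varphi(x)|\,dx=2\left[\Phi(|h|/2)-\Phi(-|h|/2)\right]\le|h|.\tag{3}$$

Consequently $|D(\theta)-D(\theta')|\le|\theta-\theta'|$.

### 3.1 The Likelihood Function

For every $\theta\in\mathbb R^{2N}$, whether or not it lies in $\Theta$, define

$$\Lambda(\theta)=\prod_{j=1}^n\sqrt{\frac{f_\theta(x_j)}{f_0(x_j)}}.$$

All we use about the estimate is that $\hat\theta\in\Theta$ and $\Lambda(\hat\theta)\ge\Lambda(\theta_0)=1$. We need two properties of $\Lambda$.

First, $\Lambda$ has small expectation at a bad parameter. With $\rho=\int\sqrt{f_\theta f_0}$, the Cauchy–Schwarz inequality gives

$$D(\theta)^2\le\int\left(\sqrt{f_\theta}-\sqrt{f_0}\right)^2\int\left(\sqrt{f_\theta}+\sqrt{f_0}\right)^2=4(1-\rho^2).$$

By independence, therefore,

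$$\mathbb E\,\Lambda(\theta)=\rho^n\le e^{-nD(\theta)^2/8}.\tag{4}$$

Second, $\Lambda$ has no narrow peaks. Let $h=[h_1,h_2]\in\mathbb R^{2N}$. The identity $\varphi(z+h_k)\varphi(z-h_k)=e^{-|h_k|^2}\varphi(z)^2$ and the Cauchy–Schwarz inequality give, for every $x$,

$$f_{\theta+h}(x)f_{\theta-h}(x)\ge\left(\frac12\sum_{k=1}^2e^{-|h_k|^2/2}\varphi(x-\theta_k)\right)^2\ge e^{-|h|^2}f_\theta(x)^2.$$

Multiplying over the sample, we obtain

$$\frac{\Lambda(\theta+h)+\Lambda(\theta-h)}2\ge\sqrt{\Lambda(\theta+h)\Lambda(\theta-h)}\ge e^{-n|h|^2/4}\Lambda(\theta).\tag{5}$$

**Lemma 1** *For every $r>0$,*

$$\mathbb P\big(D(\hat\theta)>3r\big)\le(1+\Delta/r)^{2N}e^{-nr^2/4}.$$

*Proof.* Let $\omega$ be the volume of a ball of radius $r$ in $\mathbb R^{2N}$, and put

$$A=\{\theta\in\mathbb R^{2N}:\ |\theta-\theta_0|\le\Delta+r,\ D(\theta)>2r\},\qquad Z=\frac1\omega\int_A\Lambda(\theta)\,d\theta.$$

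The set $A$ is not random, so (4) gives $\mathbb EZ\le(1+\Delta/r)^{2N}e^{-nr^2/2}$.

If $D(\hat\theta)>3r$, then $A$ contains the ball of radius $r$ about $\hat\theta$. Averaging (5) at $\theta=\hat\theta$ over $|h|\le r$ then gives

$$Z\ge e^{-nr^2/4}\Lambda(\hat\theta)\ge e^{-nr^2/4}.$$

Markov's inequality for $Z$ completes the proof. ∎

### 3.2 The Decision Border

There are two ways to give opposite labels to the sides of the perpendicular bisector of $\theta_1$ and $\theta_2$. Their error probabilities sum to one. Let $P^*(\theta)\le\frac12$ be the smaller.

**Lemma 2** *For every $\theta\in\mathbb R^{2N}$,*

$$P^*(\theta)\le P_{\rm Bayes}+2(1+1/s)D(\theta).$$

*Proof.* Write $D=D(\theta)$. We may assume $D<\frac14$, since otherwise the right side exceeds $\frac12$. Translate so that $\theta_{01}=v$ and $\theta_{02}=-v$, where $|v|=s$. Write the bisector as $\{x:u\cdot x=\beta\}$, with the unit normal $u$ oriented so that $p=u\cdot v\ge0$.

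*The position of the border.* Give label 1 to $R=\{x:u\cdot x>\beta\}$ and label 2 to its complement. The errors on the two classes are

$$\alpha_1=\Phi(-p+\beta),\qquad\alpha_2=\Phi(-p-\beta),$$

and the smaller is at most $\Phi(-p)$. The set $R$ has mass $\frac12$ under $f_\theta$, by symmetry, and mass $\frac12(1-\alpha_1+\alpha_2)$ under $f_0$. These masses differ by at most $D/2$, so $|\alpha_1-\alpha_2|\le D$. Hence

$$P^*(\theta)\le\tfrac12(\alpha_1+\alpha_2)\le\Phi(-p)+D/2.\tag{6}$$

*The direction of the border.* The component of $v$ orthogonal to $u$ has length $q=\sqrt{s^2-p^2}$. Put $z=\min\{q,1\}$, and choose a multiple $t$ of that component with $|t|\le1$ and $t\cdot v=z$.

Since $t\perp u$, we have $t\cdot\theta_1=t\cdot\theta_2$. So the characteristic function of $f_\theta$ at $t$ has modulus $e^{-|t|^2/2}$, while that of $f_0$ equals $e^{-|t|^2/2}\cos z$. The two characteristic functions differ by at most $D$. Using $1-\cos z\ge\frac{11}{24}z^2$ on $[0,1]$, we get

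$$D\ge e^{-1/2}(1-\cos z)\ge z^2/4.$$

As $D<\frac14$, this forces $z<1$. Thus $q=z$ and $q^2\le4D$, and so

$$\Phi(-p)-\Phi(-s)\le\frac{s-p}2=\frac{q^2}{2(s+p)}\le\frac{2D}s.$$

Together with (6), this proves the lemma. ∎

### 3.3 Labeling the Partition

**Lemma 3** *Fix $\theta$ with $P^*(\theta)\le\frac12-\gamma$. Majority vote on the two sides of its bisector yields the rule with error $P^*(\theta)$ with probability at least*

$$\max\left\{1-2e^{-m\gamma^2/2},\ \tfrac14\right\}.$$

*Proof.* Let $R_k$ be the half-space to which that rule gives label $k$, and let $\alpha_k$ be the rule's error on class $k$. For the vote in $R_k$, score a labeled example $+1$ if it lies in $R_k$ with label $k$, score it $-1$ if it lies in $R_k$ with the other label, and score it $0$ otherwise. The mean score is

$$\tfrac12(1-\alpha_k)-\tfrac12\alpha_{3-k}=\tfrac12-P^*(\theta)\ge\gamma.$$

By Hoeffding's inequality [8], a sum of $m$ independent variables in $[-1,1]$, each of mean at least $\gamma$, is nonpositive with probability at most $e^{-m\gamma^2/2}$. Summing over $k=1,2$ gives the first bound.

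For the second bound, condition on which half-space contains each example. The labels remain independent. Because the mean score is positive, each label in $R_k$ equals $k$ with probability greater than $\frac12$. The two votes are then independent, and each is correct with probability at least $\frac12$. ∎

### 3.4 The Sample Sizes

Take $r=\kappa\epsilon$ in Lemma 1. Since $r<1$ and $\epsilon\le\kappa/(1+\Delta)$, we have $1+\Delta/r\le(1+\Delta)/r\le\epsilon^{-2}$. By (2), $e^{-nr^2/4}\le\epsilon^{5N}\delta^5$. As $\epsilon\le\gamma<\frac14$,

$$\mathbb P\big(D(\hat\theta)>3\kappa\epsilon\big)\le\epsilon^N\delta^5<\delta/2.$$

Condition on an unlabeled sample with $D(\hat\theta)\le3\kappa\epsilon$. Lemma 2 gives

$$P^*(\hat\theta)\le P_{\rm Bayes}+\epsilon\,\Phi(-b)\le P_{\rm Bayes}(1+\epsilon)\le\Phi(-a)+\gamma=\tfrac12-\gamma.$$

So the algorithm succeeds if both votes are correct, and Lemma 3 applies to the independent labeled sample.

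If $\delta\le\frac78$, the votes fail with probability at most $2e^{-m\gamma^2/2}\le2\delta^{12}<\delta/2$, so the total failure probability is less than $\delta$. If $\delta>\frac78$, the total success probability is at least $\frac14(1-\delta/2)>\frac18>1-\delta$. This proves Theorem 1. ∎

## 4 CONCLUSIONS

The three lemmas also give the error rate as a function of the sample sizes. Whenever $6(1+1/a)r\le\gamma$, they yield

$$\mathbb E\,P_{\rm error}-P_{\rm Bayes}\le6(1+1/a)r+(1+\Delta/r)^{2N}e^{-nr^2/4}+2e^{-m\gamma^2/2}.$$

For $n\ge2$ take $r^2=12N(\log n)/n$. The middle term is at most $n^{-N}$ once $n\ge(1+\Delta)^2$. If this condition or the one on $r$ fails, then $r$ is bounded below by a constant, and a bound of order $r$ is trivial. The expected excess error is therefore

$$\mathcal O\left(\sqrt{N(\log n)/n}\right)+\mathcal O(e^{-cm}),$$

with constants depending only on $a$ and $\Delta$. This improves on the rate $\mathcal O(N^{3/5}n^{-1/5})+\mathcal O(e^{-cm})$ stated in [2]. We do not claim that the exponent of $n$ is optimal.

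Finally, we show that the condition $a>0$ is necessary. Reversing all $m$ labels and the tie-breaking coins reverses the output of Algorithm M, and so replaces $P_{\rm error}$ by $1-P_{\rm error}$. By (3), reversing one label changes the law of that example by at most $s$ in total variation. Hence $\mathbb P(P_{\rm error}<\frac12)\le\mathbb P(P_{\rm error}>\frac12)+ms$, and for every $n$,

$$\mathbb P\left(P_{\rm error}<\tfrac12\right)\le\tfrac12(1+ms).$$

If $s>0$ and $\epsilon$ is small, then $P_{\rm Bayes}(1+c_3\epsilon)<\frac12$, so confidence $\frac34$ requires $m\ge1/(2s)$. A constant $c_1$ valid throughout $\Theta$ must therefore depend on $a$, and none exists when $a=0$. Thus Theorem 1 covers every compact parameter set for which the assertion of [2] holds.

## References

[1] V. Castelli and T. M. Cover, "On the exponential value of labeled samples," *Pattern Recognition Letters*, vol. 16, pp. 105–111, 1995.

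[2] J. Ratsaby and S. S. Venkatesh, "Learning from a mixture of labeled and unlabeled examples with parametric side information," *Proc. 8th Annual Conference on Computational Learning Theory*, pp. 412–417, 1995.

[3] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, vol. 23, pp. 339–362, 1995.

[4] N. Doss, Y. Wu, P. Yang, and H. H. Zhou, "Optimal estimation of high-dimensional location Gaussian mixtures," arXiv:2002.05818, 2020.

[5] H. Nguyen, D. Le, A. Rinaldo, and N. Ho, "On the geometry of separation in finite Gaussian mixtures," arXiv:2606.16179, 2026.

[6] S. Davies, A. Mazumdar, S. Pal, and C. Rashtchian, "Lower bounds on the total variation distance between mixtures of two Gaussians," arXiv:2109.01064, 2021.

[7] J. Ge, S. Tang, J. Fan, and C. Jin, "On the provable advantage of unsupervised pretraining," arXiv:2303.01566, 2023.

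[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, pp. 13–30, 1963.

[9] S. Walker and N. L. Hjort, "On Bayesian consistency," *J. Royal Statistical Society, Series B*, vol. 63, pp. 811–821, 2001.

[10] T. Zhang, "From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation," *Annals of Statistics*, vol. 34, pp. 2180–2210, 2006.

[11] V. Spokoiny, "A penalized exponential risk bound in parametric estimation," arXiv:0903.1721, 2009.

[12] S. Chatterjee and A. Barron, "Information theoretic validity of penalized likelihood," arXiv:1401.6714, 2014.

[13] C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing, "Sample complexity of nonparametric semi-supervised learning," arXiv:1809.03073, 2018.
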